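\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PW}{\mathcal{P}}
\newcommand{\SW}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Relaxation Gap of Subspace Robust Wasserstein Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paty and Cuturi showed that the subspace robust Wasserstein distance $\SW_k$ is a convex relaxation of the projection robust distance $\PW_k$, the largest transport cost visible in a $k$-dimensional projection. We determine how much this relaxation can lose in high dimension. For measures with a bounded moment of order $q>2$, we prove that $\SW_k^2\le C_q\,k/(k+\log(2/\PW_k))$ in every dimension. This is optimal up to the constant for all $k$, and false for $q=2$. On the unit ball of $\Rd$ we refine the bound to a H\"older estimate with exponent $2/(d-k+3)$. For $d\ge3$ and $k\le d/2$, the refinement is sharp up to universal constants down to accuracy $e^{-d^2}$, and at every accuracy when $k=1$. The same tools give the optimal dimension-free sample complexity of $\SW_k$, closing the $\sqrt{\log\log n}$ gap between the known bounds.
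\end{abstract}

\section{Introduction}
Optimal transport (OT) between high-dimensional measures is often replaced by OT between their low-dimensional projections. The most discriminating $k$-dimensional projection defines the projection robust Wasserstein (PRW) distance $\PW_k$. Finding that projection is a nonconvex problem, for which Riemannian methods reach approximate stationary points \citep{lin}. The main theorem of \citet{pc} shows that replacing the projectors by their convex hull gives a concave maximization problem, whose value is the subspace robust Wasserstein (SRW) distance $\SW_k$. Thus $\PW_k\le\SW_k$, and a small SRW distance certifies that all projections are close. Their theorem does not say what a large SRW distance certifies. Since both distances are meant for large $d$, one would like an answer that does not deteriorate with the dimension.

\paragraph{Comparison inequalities} In a fixed dimension $\SW_k$ is equivalent to the Wasserstein distance, so the question is a quantitative form of the Cram\'er--Wold theorem. On a ball, \citet{bg} bound the $1$-Wasserstein distance by the power $2/(d+2)$ of its max-sliced version, and \citet{nws} show that this exponent is optimal. \citet{zighem} finds the optimal exponents for all transport orders. In particular $\SW_1\le C_d\PW_1^{2/(d+2)}$ for $d\ge3$, with matching examples up to constants depending on $d$. For general $k$, \citet{tm} give a H\"older comparison with $\PW_k$, and \citet{cfmw} treat averages over projections. Other bounds depend on the number of atoms \citep{dym,nws}. In the dimension-free setting, \citet{vasan} shows that the worst-case $\SW_1$ distance between a measure and $n$ of its samples has order between $(\log n)^{-1/2}$ and $(\log\log n/\log n)^{1/2}$. That proof keeps $m$ principal directions and then bounds $\SW_1$ by the Wasserstein distance. Applied to our question with $\PW_1=\delta$, this route gives at best $m^{-1/2}+\delta^{2/(m+2)}$, and so also loses an iterated logarithm.

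\paragraph{Contributions} We complete the theorem of Paty and Cuturi with the optimal dimension-free reverse inequality (Theorem~\ref{thm:free}). We then describe the transition from this logarithmic regime to the H\"older regime, with universal constants (Theorem~\ref{thm:ball}). For $2\le k\le d-2$, our exponent $2/(d-k+3)$ improves on the exponent $2/(d+2)$ inherited from $k=1$. Finally, we show that Vasan's lower bound is the true sample complexity (Theorem~\ref{thm:sample}). The upper bounds rest on two observations. Gaussian noise of covariance $s^2I$ moves a measure by at most $s$ in $\SW_1$, although it may move it by $s\sqrt d$ in Wasserstein distance. Moreover, a quadratic cost lets us condition on $k-1$ coordinates, so that only the other $d-k+1$ enter the estimates.

\paragraph{Paper structure} We recall definitions in \S\ref{sec:background} and state the comparison theorems in \S\ref{sec:gap}. Upper bounds are the subject of \S\ref{sec:upper}, lower bounds of \S\ref{sec:lower}, and empirical measures of \S\ref{sec:sample}. Proofs that are not given in the text are in Appendix~\ref{app:proofs}.

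\section{Background on Robust Optimal Transport}\label{sec:background}
Let $B^d$ be the closed unit ball of $\Rd$ and $\kappa_d\le(2\pi e/d)^{d/2}$ its volume. We write $\mathscr P(B^d)$ for the probability measures on $B^d$, and $\M_q(\Rd)$ for the probability measures on $\Rd$ with $\int\|x\|^q\,d\mu\le1$. Other radii and moment bounds reduce to these by scaling. The letters $c,C$ denote positive universal constants, and $C_q$ depends only on $q$. Their values may change from line to line.

\paragraph{PRW and SRW distances} Let $\W$ be the $2$-Wasserstein distance, $\G_k$ the set of $k$-dimensional subspaces of $\Rd$, and $P_E$ the orthogonal projector onto $E$. For a coupling $\pi\in\Pi(\mu,\nu)$, let $\lambda_1(V_\pi)\ge\dots\ge\lambda_d(V_\pi)$ be the eigenvalues of $V_\pi=\int(x-y)(x-y)^T d\pi$. Then
\[
\PW_k(\mu,\nu)=\max_{E\in\G_k}\W({P_E}_\#\mu,{P_E}_\#\nu),\qquad
\SW_k^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\sum_{l=1}^k\lambda_l(V_\pi).
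\]
By disintegration, every coupling of the projected measures is the projection of a coupling of $\mu$ and $\nu$.

\paragraph{SRW as a relaxation} \citet[Theorem 1, Propositions 1 and 2]{pc} prove that both quantities are distances, and that
\begin{gather}
\SW_k^2(\mu,\nu)=\max_{0\preceq\Omega\preceq I,\ \tr\Omega=k}\W^2\big(\Omega^{1/2}_\#\mu,\Omega^{1/2}_\#\nu\big),\label{eq:pc}\\
\sqrt{k/d}\;\W\le\SW_k\le\W.\label{eq:equiv}
\end{gather}
Restricting \eqref{eq:pc} to projectors gives $\PW_k^2$. It follows from these facts and the definitions that, on $\M_2(\Rd)$,
\begin{equation}\label{eq:basic}
\PW_1\le\PW_k\le\SW_k\le\min\{2,\sqrt k\,\SW_1\}.
\end{equation}
If $\mu,\nu$ are supported in a subspace $F$ with $\dim F\ge k$, both distances are the same whether computed in $F$ or in $\Rd$. This is clear for $\SW_k$. For $\PW_k$, note that $P_E=P_EP_{E'}$ on $F$ whenever $P_F(E)\subset E'\subset F$.

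\section{The Relaxation Gap}\label{sec:gap}
Throughout the paper, a number $\delta\in(0,2]$ comes with the notation
\[
L=\log(2/\delta).
\]
Our main result bounds the value of the relaxation \eqref{eq:pc} on both sides.

\begin{theorem}\label{thm:free}
Let $q>2$, $1\le k\le d$ and $\mu\ne\nu$ in $\M_q(\Rd)$. Then
\begin{equation}\label{eq:main}
\PW_k^2(\mu,\nu)\le\SW_k^2(\mu,\nu)\le\frac{C_q\,k}{k+\log\big(2/\PW_k(\mu,\nu)\big)}.
\end{equation}
Moreover, there is a coupling $\pi\in\Pi(\mu,\nu)$ such that
\begin{equation}\label{eq:coupling}
V_\pi\preceq\frac{C_q}{1+\log\big(2/\PW_1(\mu,\nu)\big)}\,I.
\end{equation}
Conversely, for all $k\ge1$, $\delta\in(0,1]$ and $d\ge2k+L$, there are $\mu,\nu\in\mathscr P(B^d)$ with $\PW_k(\mu,\nu)\le\delta$ and $\SW_k^2(\mu,\nu)\ge ck/(k+L)$.
\end{theorem}

In other words, if a feasible $\Omega$ has value $v>0$ in \eqref{eq:pc}, then some orthogonal projection separates the measures by at least $\exp(-C_qk/v)$, in any dimension. Only the constant in the exponent can be improved. The assumption $q>2$ is needed even in the plane (Appendix~\ref{app:two}).

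We next ask what is gained by knowing the dimension.

\begin{definition}
The relaxation gap at level $\delta\in(0,1]$ is
\[
\omega_{k,d}(\delta)=\sup\big\{\SW_k(\mu,\nu)\ \big|\ \mu,\nu\in\mathscr P(B^d),\ \PW_k(\mu,\nu)\le\delta\big\}.
\]
\end{definition}

\begin{theorem}\label{thm:ball}
Let $d\ge3$, $1\le k\le d/2$ and $\delta\in(0,1]$. Then
\[
c\,\sqrt{\frac{k}{\min\{d,k+L\}}}\;\delta^{\frac{2}{d-k+2}}
\;\le\;\omega_{k,d}(\delta)\;\le\;
C\,\sqrt{\frac{k}{\min\{d,k+L\}}}\;\delta^{\frac{2}{d-k+3}}.
\]
For $k=1$ the lower bound holds with the exponent of the upper bound. Hence, up to universal constants,
\[
\omega_{1,d}(\delta)\asymp\frac{\delta^{2/(d+2)}}{\sqrt{\min\{d,1+L\}}}.
\]
\end{theorem}

\begin{remark}
The two powers of $\delta$ differ by a factor of at most $\delta^{-8/d^2}$. Theorem~\ref{thm:ball} therefore determines $\omega_{k,d}(\delta)$ up to universal constants for every $k\le d/2$ and $\delta\ge e^{-d^2}$.
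\end{remark}

\section{Upper Bounds by Gaussian Smoothing}\label{sec:upper}
Let $\gamma_s$ denote the law $\mathcal N(0,s^2I)$, or its density, in the dimension given by the context. For two probability measures $\mu,\nu$ on $\Rd$ with finite second moments, put
\[
\tau_s=(\mu-\nu)*\gamma_s,\qquad T(s)=\tfrac12\|\tau_s\|_{L^1}.
\]

\paragraph{From total variation to couplings.} We build a coupling by blurring both measures, matching their common mass, and repeating on the remainder at twice the scale. \citet[Theorem 1.3]{zighem} uses this scheme for Wasserstein distances with compactly supported kernels, in place of dyadic partitions \citep{wb}. With Gaussian kernels and the distance $\SW_1$, a step costs only the standard deviation of one coordinate of the noise.

\begin{lemma}\label{lem:chain}
For $0<a\le b$ and $R>0$,
\[
\SW_1(\mu,\nu)\le2a+4\sum_{j\ge0:\,2^ja<b}2^ja\sqrt{T(2^ja)}+C\sqrt{Q},
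\]
where
\[
Q=R^2\,T(b)+\int_{\|x\|>R}\|x\|^2\,d(\mu+\nu)+b^2e^{-R^2/(4b^2)}.
\]
\end{lemma}

\paragraph{From projections to total variation.} For $k=1$, the next lemma is the Plancherel argument of \citet{bg} and \citet[Remark 3.5]{zighem}, with explicit constants. For $k\ge2$ we combine it with a Hellinger-type estimate in the first $k-1$ coordinates, which removes them from the bound.

\begin{lemma}\label{lem:slice}
Let $\PW_k(\mu,\nu)\le\delta$ and $m=d-k+1$. For $s>0$ and $R\ge s\sqrt m$,
\[
T(s)\le\frac\delta s\Big(\frac{7R}{s\sqrt m}\Big)^{m/2}+(\mu+\nu)(\|x\|>R)+e^{-R^2/(2s^2)}.
\]
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:free}]
Let $\delta=\PW_1(\mu,\nu)$. We show that $\SW_1^2\le C_q/(1+L)$. This is \eqref{eq:coupling}, and \eqref{eq:main} then follows from \eqref{eq:basic}. Since $\SW_1\le2$, we may assume $L\ge2$. With $m=\lfloor L/2\rfloor$, we have $\delta\le2e^{-2m}$, and it suffices to prove $\SW_1^2\le C_q/m$.

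We first reduce to $d=m$. If $d<m$, embed $\Rd$ in $\R^m$. If $d>m$, we follow \citet{vasan} and let $F$ be spanned by $m$ leading eigenvectors of $\Sigma=\int xx^Td(\mu+\nu)$. Since $\tr\Sigma\le2$, the coupling $\pi=(\mathrm{Id},P_F)_\#\mu$ satisfies $V_\pi\preceq P_{F^\perp}\Sigma P_{F^\perp}\preceq(2/m)I$, and the same holds for $\nu$. Projecting both measures on $F$ thus changes $\SW_1$ by at most $2\sqrt{2/m}$. It increases neither $\PW_1$ nor the moments.

Now let $d=m$, $a=m^{-1/2}$, $R_*=m^{1/(q-2)}$ and $b=R_*a$. For $1\le R\le R_*$, Lemma~\ref{lem:slice} with $k=1$ gives
\begin{equation}\label{eq:Tq}
T(Ra)\le\delta\sqrt m\,7^{m/2}+2R^{-q}+e^{-m/2}\le2R^{-q}+3e^{-m/2}\le C_qR^{-q},
\end{equation}
where the last step holds because $R_*$ is a fixed power of $m$. Apply Lemma~\ref{lem:chain} with radius $R_*$. The sum is at most $C_qa\sum_{j\ge0}2^{j(1-q/2)}\le C_qa$, and
\[
Q\le C_qR_*^{2-q}+2R_*^{2-q}+R_*^2e^{-m/4}/m\le C_q/m.\qedhere
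\]
\end{proof}

\paragraph{Dependence on the dimension.} On the ball, we use Lemma~\ref{lem:slice} for general $k$.

\begin{proposition}\label{prop:holder}
Let $1\le k\le d-2$ and $m=d-k+1$. If $\mu,\nu\in\mathscr P(B^d)$ and $\PW_k(\mu,\nu)\le\delta\le1$, then
\[
\SW_1(\mu,\nu)\le\frac{C\,\delta^{2/(m+2)}}{\sqrt{\min\{m,1+L\}}}.
\]
\end{proposition}

\begin{proof}
Put $r=m^{-1/2}$ and $a=21\,r\,\delta^{2/(m+2)}$. If $a>r$, then $\delta^{2/(m+2)}>1/21$, and the claim follows from \eqref{eq:coupling} with $q=3$.

Otherwise let $b=a^{1/5}r^{4/5}\in[a,r]$, and take $s\in[a,b]$. Since $m\ge3$ and $m^3\le3^m$,
\[
\frac\delta s\Big(\frac{7r}{s}\Big)^{m/2}\le\frac{3^{-m/2}}{r}\Big(\frac as\Big)^{(m+2)/2}\le r^2\Big(\frac as\Big)^{5/2}.
\]
We also have $e^{-1/(4b^2)}\le Cb^{10}\le Ca^2$ and $a^2=r^2(a/b)^{5/2}$. Lemma~\ref{lem:slice} with $R=1$ therefore gives $T(s)\le Cr^2(a/s)^{5/2}$ on $[a,b]$. In Lemma~\ref{lem:chain} with $R=1$, the sum is at most $Ca\sum_{j\ge0}2^{-j/4}$ and $Q\le Ca^2$. Hence $\SW_1\le Ca$.
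\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ball}]
Here $m=d-k+1\ge\max\{3,d/2\}$. If $L\ge k$, then $\min\{m,1+L\}\ge\frac12\min\{d,k+L\}$, and we use Proposition~\ref{prop:holder} with $\SW_k\le\sqrt k\,\SW_1$. If $L<k$, then $\delta^{2/(m+2)}\ge e^{-2}$ and $k/(k+L)\ge1/2$, so $\SW_k\le2$ suffices.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Our examples start from two measures with separated supports whose difference nearly cancels in each projection. A common background then makes the projected difference cheap to transport. The second inequality below is a standard comparison with a weighted negative Sobolev norm, see \citet{peyre}.

\begin{lemma}\label{lem:background}
Let $\alpha,\beta$ be compactly supported probability measures on a Euclidean space, and $\rho$ a compactly supported probability density. Put $\mu=(\alpha+\rho)/2$ and $\nu=(\beta+\rho)/2$. Then
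\[
\W(\mu,\nu)\ge\tfrac12\operatorname{dist}(\operatorname{supp}\alpha,\operatorname{supp}\beta).
\]
If $\alpha-\beta=\dv J$ in the sense of distributions, with $J$ integrable and zero where $\rho=0$, then
\[
\W^2(\mu,\nu)\le\int\|J\|^2/\rho.
\]
\end{lemma}

\paragraph{Random dipoles.} For general $k$, we place dipoles with Gaussian weights on a packing of the ball. All losses in the construction have the form $C^d$, and they become universal constants when we solve for $\W$.

\begin{proposition}\label{prop:dipoles}
For $1\le k\le d/2$ and $\delta\in(0,1]$, there are $\mu,\nu\in\mathscr P(B^d)$ with $\PW_k(\mu,\nu)\le\delta$ and $\W(\mu,\nu)\ge c\,\delta^{2/(d-k+2)}$.
\end{proposition}

\paragraph{Cones of low discrepancy.} For $k=1$ we use a perturbation along rays and a background concentrated near the origin, as does \citet[\S4.1]{zighem}. To obtain a constant independent of $d$, we replace the oscillating phase used there by weights of small halfspace discrepancy. The next lemma is a real-weighted form of the bound of \citet{matousek}, in which we track the dimension. Its proof follows the Gaussian method of \citet{gluskin}. \citet{nws} also relate discrepancy to sliced distances.

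\begin{lemma}\label{lem:disc}
Let $p\ge2$ and $y_1,\dots,y_N\in\R^p$. There is $g\in\R^N$ with $\|g\|_1\ge N/10$ such that, for every affine function $\phi$,
\[
\Big|\sum_{i:\,\phi(y_i)\le0}g_i\Big|\le C^pN^{\frac12-\frac1{2p}}.
\]
\end{lemma}

\begin{proposition}\label{prop:cones}
For $d\ge3$ and $\delta\in(0,1]$, there are $\mu,\nu\in\mathscr P(B^d)$ with $\PW_1(\mu,\nu)\le\delta$ and $\W(\mu,\nu)\ge c\,\delta^{2/(d+2)}$.
\end{proposition}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:free} and~\ref{thm:ball}]
Let $d'=\min\{d,2k+\lceil L\rceil\}$. Then
\[
\max\{3,2k\}\le d'\le3\min\{d,k+L\}.
\]
Take the measures of Proposition~\ref{prop:dipoles} in dimension $d'$, or those of Proposition~\ref{prop:cones} if $k=1$, and embed them in $\Rd$. They satisfy $\PW_k\le\delta$, and $\SW_k\ge\sqrt{k/d'}\,\W$ by \eqref{eq:equiv}. If $d'=d$, this is the bound of Theorem~\ref{thm:ball}. If $d'=2k+\lceil L\rceil$, the exponent of $\delta$ in either proposition is at most $2/L$, so $\W\ge ce^{-2}$. This gives the remaining case of Theorem~\ref{thm:ball} and the converse in Theorem~\ref{thm:free}.
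\end{proof}

\section{Sample Complexity}\label{sec:sample}
Let $\hat\mu_n$ be the empirical measure of $n$ independent samples from $\mu$. After Gaussian smoothing, its total variation distance to $\mu$ is controlled by a variance computation, as in \citet{gg}. Using this in place of Lemma~\ref{lem:slice} gives the following.

\begin{theorem}\label{thm:sample}
Let $q>2$, $1\le k\le d$ and $\mu\in\M_q(\Rd)$. For every $n\ge1$,
\[
\E\,\SW_k^2(\mu,\hat\mu_n)\le\frac{C_q\,k}{k+\log n}.
\]
The same bound holds in a separable Hilbert space.
\end{theorem}

In infinite dimension and for $n\ge3$, \citet[Theorem 1.1]{vasan} shows that the supremum of the left side over $\mu$ is at least $c\min\{k,\log n\}/\log n$, and gives an upper bound larger by a factor $C_q\log\log n$. Theorem~\ref{thm:sample} is therefore optimal for all $k$.

\section{Conclusion}
Under any moment bound of order above two, a PRW distance $\delta$ allows an SRW distance of order $\sqrt{k/(k+\log(2/\delta))}$, and no larger. On the ball, with $k\le d/2$, the dimension starts to help only when $\delta$ is exponentially small in $d$. Two questions remain open. For fixed $d$ and $2\le k\le d/2$, we have only located the optimal H\"older exponent between $2/(d-k+3)$ and $2/(d-k+2)$. Also, our proof shows that a separating projection exists, but it does not give an efficient procedure to round an optimal $\Omega$.

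\appendix

\section{Second Moments Do Not Suffice}\label{app:two}
The following example uses a phenomenon known in the theory of regular variation: when the tail index is an integer, the tails of the projections need not determine the joint tail.

\begin{proposition}
There are pairs in $\M_2(\R^2)$ with $\SW_1\ge1/2$ and $\PW_1$ arbitrarily small.
\end{proposition}

\begin{proof}
Let $X=U^{-1/2}\zeta$, where $U$ is uniform on $(0,1)$ and $\zeta$ is independent and uniform on $\{\pm e_1,\pm e_2\}$. Let $Y$ be $X$ rotated by $45$ degrees. For a unit vector $\theta$ and $t\ge1$, both $\langle\theta,X\rangle$ and $\langle\theta,Y\rangle$ exceed $t$ with probability $1/(4t^2)$. Their laws therefore agree outside $[-1,1]$. After clipping to $[-M,M]$, with $M>1$, they are at Wasserstein distance at most $2$.

Put $X_M=X\one_{\|X\|\le M}$ and define $Y_M$ likewise. The variable $\langle\theta,X_M\rangle$ differs from the clipped one by at most $M\one_{\|X\|>M}$, which has $L^2$ norm $1$. The laws of $X_M$ and $Y_M$ thus satisfy $\PW_1\le4$. Their second moments equal $2\log M$. Since $X_M$ is at distance $\|X_M\|/\sqrt2$ from the diagonals, which carry $Y_M$, we have $\W^2\ge\log M$. By \eqref{eq:equiv}, $\SW_1^2\ge\frac12\log M$. Divide both vectors by $\sqrt{2\log M}$ and let $M\to\infty$.
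\end{proof}

\section{Proofs}\label{app:proofs}
We use two facts about a standard Gaussian vector $g\in\R^N$. By Gaussian concentration, a $\Lambda$-Lipschitz function of $g$ exceeds its mean by $t\Lambda$ with probability at most $e^{-t^2/2}$. Bounding the density by its maximum on an $\ell_1$ ball gives
\begin{equation}\label{eq:small}
\Prob(\|g\|_1\le N/10)\le(2\pi)^{-N/2}\frac{(N/5)^N}{N!}\le4^{-N}.
\end{equation}

\paragraph{Proof of Lemma~\ref{lem:chain}.}
The definition of $\SW_1$ extends to nonnegative measures of equal finite mass, and so does the triangle inequality, by scaling. Leaving a common part $\rho$ in place, or adding independent noise, shows that
\begin{equation}\label{eq:moves}
\SW_1(\alpha+\rho,\beta+\rho)\le\SW_1(\alpha,\beta),\qquad
\SW_1(\alpha,\alpha*\gamma_u)\le u\sqrt{\alpha(\Rd)}.
\end{equation}
The positive and negative parts $\tau_s^\pm$ both have mass $T(s)$. Put $D(s)=\SW_1(\tau_s^+,\tau_s^-)$. Two nonnegative measures with difference $\tau_s$ have the form $\tau_s^\pm+\rho$ with $\rho\ge0$, so their distance is at most $D(s)$. Hence $\SW_1(\mu,\nu)\le2a+D(a)$.

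For $s<t$ and $u=\sqrt{t^2-s^2}$, the measures $\tau_s^\pm*\gamma_u$ have difference $\tau_t$. By \eqref{eq:moves},
\[
D(s)\le2t\sqrt{T(s)}+D(t).
\]
Iterating along the scales $\min\{2^ja,b\}$ yields the sum in the statement. It remains to prove $D(b)^2\le CQ$.

Any coupling of $\tau_b^+$ and $\tau_b^-$ gives $D(b)^2\le2\sup_{\|\theta\|=1}\int\langle\theta,x\rangle^2d|\tau_b|$. The region $|\langle\theta,x\rangle|\le2R$ contributes at most $8R^2T(b)$ to this integral. On its complement we use $|\tau_b|\le(\mu+\nu)*\gamma_b$ and
\[
(u+v)^2\one_{|u+v|>2R}\le4u^2\one_{|u|>R}+4v^2\one_{|v|>R}.
\]
With $G\sim\mathcal N(0,1)$, the complement contributes at most
\[
4\int_{\|x\|>R}\|x\|^2d(\mu+\nu)+8b^2\,\E\big[G^2\one_{|G|>R/b}\big].
\]
The last expectation is at most $e^{-R^2/(4b^2)}\E[G^2e^{G^2/4}]=Ce^{-R^2/(4b^2)}$. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:slice}.}
Write $x=(x',x'')\in\R^{k-1}\times\R^m$. Let $f(v,z)$ be the density of $\tau_s$ in these coordinates, and put
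\[
\rho(v)=\int\gamma_s(v-x')\,d(\mu+\nu)(x)>0,\qquad\int\rho(v)\,dv=2.
\]
When $k=1$, the space $\R^0$ is a point of measure one on which $\gamma_s=1$.

Fix $\xi\in\R^m\setminus\{0\}$. The subspace $E=\R^{k-1}\times\R\xi$ has dimension $k$, so some $\pi\in\Pi(\mu,\nu)$ satisfies $\int\|P_E(x-y)\|^2d\pi\le\delta^2$. Define
\[
h_x(v)=\sqrt{\gamma_s(v-x')}\;e^{i\langle\xi,x''\rangle/2}.
\]
The Fourier transform of $f$ in its second variable is
\[
\hat f(v,\xi)=\int f(v,z)e^{i\langle\xi,z\rangle}dz=e^{-s^2\|\xi\|^2/2}\int\big(h_x(v)^2-h_y(v)^2\big)\,d\pi(x,y).
\]
Since $\int|h_x(v)+h_y(v)|^2d\pi\le2\rho(v)$, the Cauchy--Schwarz inequality gives
\[
|\hat f(v,\xi)|^2\le2\rho(v)\,e^{-s^2\|\xi\|^2}\int|h_x(v)-h_y(v)|^2\,d\pi(x,y).
\]
A Gaussian integral and the inequality $1-e^{-u}\cos w\le u+w^2/2$, for $u\ge0$, show that
\[
\int|h_x-h_y|^2dv=2-2e^{-\|x'-y'\|^2/(8s^2)}\cos\frac{\langle\xi,x''-y''\rangle}2\le\frac{s^{-2}+\|\xi\|^2}{4}\,\|P_E(x-y)\|^2.
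\]
Therefore
\[
\int\frac{|\hat f(v,\xi)|^2}{\rho(v)}\,dv\le\frac{\delta^2}2\,(s^{-2}+\|\xi\|^2)\,e^{-s^2\|\xi\|^2}.
\]
The coupling no longer appears, and the weight $\rho$ does not depend on $\xi$. We integrate over $\xi$ and apply Plancherel's identity for each $v$:
\[
\iint\frac{f^2}{\rho}\,dz\,dv\le\frac{\delta^2}{2s^2}\Big(1+\frac m2\Big)(4\pi s^2)^{-m/2}.
\]
The bound on $\kappa_m$ gives
\begin{equation}\label{eq:volume}
\kappa_m(3R)^m(4\pi s^2)^{-m/2}\le\Big(\frac{9eR^2}{2ms^2}\Big)^{m/2}\le\Big(\frac{4R}{s\sqrt m}\Big)^m.
\end{equation}
Using Cauchy--Schwarz again, with $1+m/2\le e^{m/2}$ and $4\sqrt e\le7$,
\[
\Big(\iint_{\|z\|\le3R}|f|\Big)^2\le2\kappa_m(3R)^m\iint\frac{f^2}\rho\le\frac{\delta^2}{s^2}\Big(\frac{7R}{s\sqrt m}\Big)^m.
\]
Finally, let $g$ be standard Gaussian in $\R^m$. Since $|\tau_s|\le(\mu+\nu)*\gamma_s$,
\begin{equation}\label{eq:tail}
\frac12\iint_{\|z\|>3R}|f|\le(\mu+\nu)(\|x\|>R)+\Prob(s\|g\|>2R).
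\end{equation}
As $2R/s\ge\sqrt m+R/s$, the last probability is at most $e^{-R^2/(2s^2)}$. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:background}.}
For the first claim, integrate the $1$-Lipschitz function $\operatorname{dist}(\cdot,\operatorname{supp}\beta)$ against $\mu-\nu=(\alpha-\beta)/2$. For the second, the curve $\mu_t=(1-t)\mu+t\nu$ satisfies $\mu_t\ge\rho/2$ and $\partial_t\mu_t+\dv(J/2)=0$. Writing $J/2=v_t\mu_t$, we get $\int\|v_t\|^2d\mu_t\le\frac12\int\|J\|^2/\rho$. We conclude by the Benamou--Brenier inequality $\W^2(\mu_0,\mu_1)\le\int_0^1\!\int\|v_t\|^2d\mu_t\,dt$, valid for weakly continuous solutions of the continuity equation \citep[Theorem 8.3.1]{ags}. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:dipoles}.}
\emph{Construction.} Let $0<\eps\le1/12$, and let $x_1,\dots,x_N$ be a maximal $8\eps$-separated subset of $\frac14B^d$. Comparing volumes gives $N\ge(32\eps)^{-d}$. Let $u$ be the uniform density on $\eps B^d$, and put
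\[
\psi_i(x)=\int_{-2\eps}^{2\eps}u(x-x_i+te_1)\,dt.
\]
The function $\psi_i$ is supported in $x_i+3\eps B^d$. These balls are disjoint and contained in $\frac12B^d$. Moreover $\int\psi_i=4\eps$ and $0\le\psi_i\le4\eps^{1-d}/\kappa_d$. The derivative $\partial_1\psi_i$ is the difference of the uniform densities on the two balls $x_i\mp2\eps e_1+\eps B^d$. These $2N$ small balls are at mutual distance at least $2\eps$.

For $g\in\R^N\setminus\{0\}$, the positive and negative parts $\alpha,\beta$ of $\sum_ig_i\partial_1\psi_i/\|g\|_1$ are therefore probability measures. Let $\rho$ be uniform on $B^d$ and define $\mu,\nu$ as in Lemma~\ref{lem:background}. Then $\W(\mu,\nu)\ge\eps$.

\emph{One projection.} Fix $E\in\G_k$, and denote marginal densities on $E$ by a superscript. Put $h=\kappa_{d-k}/\kappa_d$ and $Z_E=\sum_ig_i\psi_i^E$. For $\|y\|\le1/2$ we have $\rho^E(y)=h(1-\|y\|^2)^{(d-k)/2}\ge2^{-d}h$. The projection of $\alpha-\beta$ is the divergence of $Z_E\,P_Ee_1/\|g\|_1$. Lemma~\ref{lem:background}, applied in $E$, gives
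\begin{equation}\label{eq:flux}
\W^2({P_E}_\#\mu,{P_E}_\#\nu)\le\frac{2^d\,\|Z_E\|_{L^2}^2}{h\,\|g\|_1^2}.
\end{equation}
Integrating the pointwise bound on $\psi_i$ along $E^\perp$, and using disjointness for the sum, we find
\[
\psi_i^E\le4\cdot3^d\,h\,\eps^{1-k},\qquad\sum_i\psi_i^E\le4h\,\eps^{1-d}.
\]
Now take $g$ standard Gaussian. The first bound gives
\[
\E\|Z_E\|_{L^2}^2=\sum_i\|\psi_i^E\|_{L^2}^2\le C^dhN\eps^{2-k}.
\]
The second, with $Z_E^2\le(\sum_ig_i^2\psi_i^E)(\sum_i\psi_i^E)$, shows that $g\mapsto\|Z_E\|_{L^2}$ is $\Lambda$-Lipschitz with $\Lambda^2=16h\eps^{2-d}\le C^dhN\eps^2$.

\emph{All projections.} The projectors lie in the operator-norm unit ball of $\R^{d\times d}$. So $\G_k$ has an $\eps^d$-net $\mathcal E$ for this norm with $|\mathcal E|\le(3\eps^{-d})^{d^2}$. Apply Gaussian concentration with
\[
t^2=2\log(2|\mathcal E|)\le Cd^3\log(1/\eps)\le C^d\eps^{-k}.
\]
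With probability at least $1/2$, we have $\|Z_E\|_{L^2}^2\le C^dhN\eps^{2-k}$ for all $E\in\mathcal E$. By \eqref{eq:small}, some $g$ satisfies this together with $\|g\|_1\ge N/10$. For that $g$, the right side of \eqref{eq:flux} is at most $C^d\eps^{d-k+2}$ on $\mathcal E$.

For measures on $B^d$, the map $P\mapsto\W(P_\#\mu,P_\#\nu)$ is $2$-Lipschitz in operator norm. Since $k\le d/2$,
\[
\PW_k(\mu,\nu)\le C^d\eps^{(d-k+2)/2}+2\eps^d\le(C_0\eps)^{(d-k+2)/2}
\]
for a universal $C_0\ge12$. Take $\eps=\delta^{2/(d-k+2)}/C_0$. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:disc}.}
Let $\mathcal A$ be the family of sets $\{i:\phi(y_i)\le0\}$, where $\phi$ is affine and its coefficient on the last coordinate is $1$. These functions form a translate of a vector space of dimension $p$, so $\mathcal A$ has VC dimension at most $p$ \citep{wd}. It contains the empty set and the full set. After a small perturbation of $\phi$, every index set in the statement is a member of $\mathcal A$ or the complement of one. It thus suffices to bound sums over members of $\mathcal A$.

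Let $\mathcal A_0=\{\emptyset\}$ and fix $J$ with $2^J>N$. For $1\le j\le J$, let $\mathcal A_j\subset\mathcal A$ be a maximal family whose members pairwise differ in more than $2^{-j}N$ elements. Then $\mathcal A_J=\mathcal A$. The packing theorem of \citet{haussler} states that such a family, in VC dimension at most $p$, has at most $e(p+1)(2e\,2^j)^p$ members. Hence, for a universal $C_1\ge2$,
\[
|\mathcal A_j|\le C_1^pNw_j^p,\qquad w_j=2^jN^{-1/p}.
\]
For $j\ge1$ and $A\in\mathcal A_j$, choose $A'\in\mathcal A_{j-1}$ such that $v_{j,A}=\one_A-\one_{A'}$ satisfies $\|v_{j,A}\|^2\le2^{1-j}N$. Put $K=16C_1^p$ and $t_j=K\min\{w_j,w_j^{1/4}\}$. For standard Gaussian $g$, consider the event
\[
\mathcal B=\big\{|\langle g,v_{j,A}\rangle|\le t_j\|v_{j,A}\|\ \text{ for all }1\le j\le J,\ A\in\mathcal A_j\big\}.
\]
By the inequality of \citet{sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. For $G\sim\mathcal N(0,1)$ and $t>0$,
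\[
-\log\Prob(|G|\le t)\le4e^{-t^2/2}/t.
\]
This follows from $\Prob(|G|\le t)\ge t/2$ when $t\le1$, and from the usual tail bound when $t\ge1$. If $w_j>1$, then $e^{-t_j^2/2}\le w_j^{-K^2/4}\le w_j^{-p-1}$. As $p\ge2$, we obtain
\[
-\log\Prob(\mathcal B)\le\frac{4C_1^pN}{K}\Big(\sum_{w_j\le1}w_j^{p-1}+\sum_{w_j>1}w_j^{-1}\Big)\le N.
\]
Since $e^{-N}>4^{-N}$, \eqref{eq:small} shows that $\mathcal B$ contains a vector $g$ with $\|g\|_1\ge N/10$. For $A\in\mathcal A$, we telescope from $\mathcal A_J$ down to $\mathcal A_0$:
\[
\Big|\sum_{i\in A}g_i\Big|\le\sum_jt_j\sqrt{2^{1-j}N}=\sqrt2\,KN^{\frac12-\frac1{2p}}\sum_j\min\{w_j^{1/2},w_j^{-1/4}\}.
\]
The last sum is bounded by a universal constant. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:cones}.}
\emph{Construction.} Let $p=d-1$ and $0<\eps\le1/4$. Take a maximal $3\eps$-separated set $y_1,\dots,y_N$ in $\frac12B^p$, so that $N\ge(6\eps)^{-p}$. Take $g$ from Lemma~\ref{lem:disc} and put $a_i=g_i/(2\|g\|_1)$. Let $\sigma$ be the signed measure with weights $a_i,-2a_i,a_i$ at the points $y_i-\eps e_1,\ y_i,\ y_i+\eps e_1$. These $3N$ points lie in $B^p$ and are $\eps$-separated. The parts $\sigma^\pm$ are probability measures.

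Fix a smooth probability density $\chi$ on $\R$ supported in $[4,5]$. Let $\alpha,\beta$ be the images of $\sigma^\pm\otimes\chi$ under $(y,u)\mapsto(y,1)/u\in\frac12B^d$. Their supports lie in the convex set $\{(x',x_d):x_d\ge1/5,\ \|x'\|\le x_d\}$. On this set the map $x\mapsto x'/x_d$, which recovers $y$, is $8$-Lipschitz. The supports are thus at distance at least $\eps/8$.

Let $\rho$ be the mixture of the uniform densities on $sB^d$, where $s\in[\eps,1]$ has density $\eps s^{-2}/(1-\eps)$. Define $\mu,\nu$ as in Lemma~\ref{lem:background}. Then $\W(\mu,\nu)\ge\eps/16$.

\emph{Projections.} Fix a unit vector $\theta$, and put $\eta=\eps\theta_1$ and
\[
H(z)=\sum_{i:\,\langle\theta,(y_i,1)\rangle\le z}a_i.
\]
Lemma~\ref{lem:disc} gives $\|H\|_\infty\le C^pN^{-\frac12-\frac1{2p}}\le C^d\eps^{d/2}$. Let $F(t)=(\alpha-\beta)(\langle\theta,x\rangle\le t)$. It vanishes for $|t|>1/2$, and its derivative is the projection of $\alpha-\beta$. For $t\ne0$,
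\begin{align*}
F(t)&=\int_\R\big[H(tu+\eta)-2H(tu)+H(tu-\eta)\big]\chi(u)\,du\\
&=\int_\R H(tu)\big[\chi(u-\eta/t)-2\chi(u)+\chi(u+\eta/t)\big]\,du.
\end{align*}
The last bracket has $L^1$ norm at most $\min\{4,\|\chi''\|_{L^1}\eps^2/t^2\}$. With $w=\max\{\eps,|t|\}$, we get
\[
|F(t)|\le C^d\eps^{d/2}\,\eps^2/w^2.
\]
Since $\kappa_d\le2\kappa_{d-1}$, the uniform law on $sB^d$ has marginal density at least $2^{-d}/s$ on $[-2s/3,2s/3]$. For $|t|\le1/2$, integrating over $s\in[3w/2,2w]\subset[\eps,1]$ shows that the marginal density of $\rho$ at $t$ is at least $c\,2^{-d}\eps/w^2$. Lemma~\ref{lem:background} on the line, with $J=F$, now gives
\[
\PW_1^2(\mu,\nu)\le C^d\eps^{d+3}\int_\R\frac{dt}{\max\{\eps,|t|\}^2}\le(C_0\eps)^{d+2}
\]
for a universal $C_0\ge4$. Take $\eps=\delta^{2/(d+2)}/C_0$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:sample}.}
We have $\E\SW_k^2\le\E\W^2\le4$ and $\SW_k^2\le k\SW_1^2$. It therefore suffices to prove $\E\SW_1^2\le C_q/m$ when $m=\lfloor\frac14\log n\rfloor\ge1$.

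We again reduce to dimension $m$. If $d<m$, embed $\Rd$ in $\R^m$. If the dimension is larger, possibly infinite, let $\Sigma,\hat\Sigma$ be the second moment operators of $\mu,\hat\mu_n$. Let $F$ be spanned by $m$ leading eigenvectors of $\Sigma$. As in \S\ref{sec:upper},
\[
\SW_1^2(\mu,{P_F}_\#\mu)\le1/m,\qquad\SW_1^2(\hat\mu_n,{P_F}_\#\hat\mu_n)\le1/m+\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}.
\]
Split $xx^T$ according to whether $\|x\|\le n^{1/8}$. A variance bound for the first part and the moment assumption for the second give
\[
\E\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}\le n^{-1/4}+2n^{-(q-2)/8}\le C_q/m.
\]
Since $F$ is deterministic, ${P_F}_\#\hat\mu_n$ is an empirical measure of ${P_F}_\#\mu$. By the triangle inequality we may assume $d=m$.

Take $\nu=\hat\mu_n$. By independence, $\E\|\tau_s\|_{L^2}^2\le\|\gamma_s\|_{L^2}^2/n=(4\pi s^2)^{-m/2}/n$. Let $a,b,R_*$ be as in the proof of Theorem~\ref{thm:free}. For $1\le R\le R_*$, Cauchy--Schwarz on $3RB^m$, together with \eqref{eq:volume} and \eqref{eq:tail}, gives
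\[
\E\,T(Ra)\le2^mn^{-1/2}+2R^{-q}+e^{-m/2}\le C_qR^{-q},
\]
because $n^{-1/2}\le e^{-2m}$. This is \eqref{eq:Tq} in expectation. Since $\E\hat\mu_n=\mu$, the quantity $Q$ of Lemma~\ref{lem:chain}, with radius $R_*$, satisfies $\E Q\le C_q/m$ as before. Minkowski's inequality applied to that lemma yields
\[
\big(\E\SW_1^2\big)^{1/2}\le2a+C_qa\sum_{j\ge0}2^{j(1-q/2)}+C\sqrt{\E Q}\le C_q/\sqrt m.
\]
\hfill$\square$

\end{document}
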